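\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{problem}{Problem}

\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\TDS}{\textsf{TDS}}
\newcommand{\DS}{\mathrm{DS}_{\lambda}}
\newcommand{\Cyl}{\mathrm{Cyl}}
\newcommand{\sinit}{s_{\mathsf{init}}}
\renewcommand{\Pr}{\mathbb{P}}

\title{A Short Proof for the\\ Stochastic Target Discounted-Sum Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The \emph{stochastic target discounted-sum problem} takes a finite Markov chain
with integer rewards and rational transition probabilities, a rational discount
factor $\lambda\in(0,1)$ and a rational target $t$. It asks for the probability
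that the discounted sum of the rewards is exactly $t$. Bertrand, Ghorpade,
Rajasekaran, Rubin and Vardi proved that the answer is a rational number that can
be found in pseudo-polynomial time.

We give a short, elementary proof of their theorem. It rests on one pigeonhole
argument, which shows that a rational value taken with positive probability has a
denominator coprime to the numerator of $\lambda$. This reduces the problem
directly to reachability in a finite Markov chain. The resulting running time
depends polynomially on the bit length of $\lambda$. A separate argument achieves
the same for $t$, so the problem is solvable in polynomial time when only the
rewards are written in unary.
\end{abstract}

\section{Introduction}

\subparagraph*{Discounted sums and exact targets}
For a finite set of rewards $\Sigma\subset\Z$ and a rational $\lambda\in(0,1)$,
a word $w=d_0d_1\cdots\in\Sigma^\omega$ has the \emph{discounted sum}
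$\DS(w):=\sum_{i\ge0}d_i\lambda^i$. Deciding whether a given rational is the
discounted sum of some word is the \emph{target discounted-sum problem} (\TDS),
for which no algorithm is known~\cite{BHO15,BGRRV}.

\subparagraph*{The stochastic problem}
Bertrand, Ghorpade, Rajasekaran, Rubin and Vardi~\cite{BGRRV} posed the variant
in which the word is drawn at random.

\begin{problem}[Stochastic \TDS]\label{prob:stds}~\\
\textbf{Given:} a finite Markov chain $C$ with rational probabilities and an
integer reward on each transition, and rationals $\lambda=p/q\in(0,1)$ and
$t=a/b$ in lowest terms.\\
\textbf{Compute:} the probability that the reward sequence $w$ produced by $C$
satisfies $\DS(w)=t$.
\end{problem}

Their main theorem~\cite[Theorem~2]{BGRRV} states that this probability is
rational and can be computed in time polynomial in
$|C|\cdot|\Sigma|\cdot bq^2\mu$, where $\mu$ is the largest absolute value of a
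reward. Their proof, the only one we know of, sorts the words with sum $t$ by
whether their suffixes have finitely or infinitely many different sums. Words of
the second kind are shown to form a null set in three stages: a zero-one law for
strongly connected chains, the null-set statement for such chains, and a reduction
to bottom strongly connected components. Words of the first kind are recognized by
a finite automaton, whose states come from a two-case analysis of prime powers in
denominators.

\subparagraph*{A proof by counting atoms}
We prove the full theorem (Theorem~\ref{thm:main}) without the classification of
words, the zero-one law, the decomposition into components or the case analysis.
In their place we use one fact about \emph{atoms}, the values that the discounted
sum takes with positive probability: \emph{the denominator of a rational atom is
coprime to $p$} (Lemma~\ref{lem:atoms}).

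The reason is as follows. The probability of hitting a target is the average, over
the next transition, of the probability of hitting the updated target. So we can
walk forever without letting this probability drop. Only finitely many targets
have probability above a given positive bound, so a walk that starts from an atom
meets only finitely many targets. But if a prime factor of $p$ divides the
denominator of the first target, then its exponent grows at every step, and the
targets are all different.

Hence an update that puts a prime factor of $p$ into the denominator can be
treated as a failure. The remaining targets lie in an explicit set of at most
$2b\mu+2$ numbers, and we compute the probability of staying in that set.

\subparagraph*{Further results}
The size of this set does not depend on $q$, whereas the bound in~\cite{BGRRV} is
$O(bq^2\mu)$. Our running time is therefore polynomial in $\log q$.
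Section~\ref{sec:further}, which is not needed for the main theorem, makes it
polynomial in $\log b$ too. That section also gives a one-paragraph proof of the
null-set theorem~\cite[Theorem~3]{BGRRV}.

\subparagraph*{More related work}
The updated targets are known as \emph{gaps}, and they serve as automaton states
in~\cite{BH14,BCV22,Cat26}. Boker, Henzinger and Otop~\cite{BHO15} analyzed the
denominators of gaps to decide \TDS{} for eventually periodic words. The
arithmetic half of Lemma~\ref{lem:atoms} is an instance of their idea.

From~\cite{BGRRV} we keep the plan of replacing the target language by a safety
language of equal probability, defined by keeping the gaps in a finite set. The
two probabilistic facts that we use, averaging and the finiteness of the set of
heavy atoms, also appear there, inside the proof of the zero-one
law~\cite[Lemma~5]{BGRRV}. Our contribution is to play these facts directly
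against the growth of denominators, in an arbitrary finite chain.

In probability theory, random discounted sums are called perpetuities, and
arguments about their heaviest atoms are classical. See
Grincevi\v{c}ius~\cite{Gri74} and Alsmeyer, Iksanov and R\"osler~\cite{AIR09} for
atoms in the independent case, and Alsmeyer and Buckmann~\cite{AB17} for the
Markovian fixed-point equation of which \eqref{eq:average} below is a special
case. We use no result from any of these papers. Apart from the Markov property,
our only imported tool is the textbook computation of reachability probabilities.

\section{Preliminaries}

\subparagraph*{Words and gaps}
Let $\Sigma\subset\R$ be finite, let $\lambda\in(0,1)$, and put
$\mu:=\max_{d\in\Sigma}|d|$. We assume $\mu>0$, since otherwise every word has
sum $0$. Every $w\in\Sigma^\omega$ satisfies $|\DS(w)|\le\mu/(1-\lambda)$. For
$x\in\R$ let
\[
  L_x:=\{w\in\Sigma^\omega\mid\DS(w)=x\}.
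\]
As $\DS$ is continuous, $L_x$ is closed and hence measurable.

The \emph{gaps} of a word $w=d_0d_1\cdots$ for the target $x$ are the numbers
\[
  x_0:=x,\qquad x_{n+1}:=(x_n-d_n)/\lambda .
\]
Write $w[n..]:=d_nd_{n+1}\cdots$. Since $\DS(w[n..])=d_n+\lambda\DS(w[n+1..])$
and $x_n=d_n+\lambda x_{n+1}$, induction on $n$ gives
\begin{equation}\label{eq:gap}
  \DS(w)-x=\lambda^n\bigl(\DS(w[n..])-x_n\bigr).
\end{equation}
In particular, $w\in L_x$ if and only if $w[n..]\in L_{x_n}$.

\subparagraph*{Markov chains}
A \emph{finite Markov chain} $C$ over $\Sigma$ consists of a finite state set
$S$, an initial state $\sinit$, a rational stochastic matrix $P$ indexed by $S$,
and a labeling $\ell\colon S\times S\to\Sigma$. Its size $|C|$ is the length of
an explicit description with probabilities in binary. A \emph{path}
$s_0s_1\cdots$ follows transitions of positive probability. Its \emph{trace} is
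the word with letters $d_n=\ell(s_n,s_{n+1})$, and its gaps are those of its
trace.

We write $\Pr_s$ for the law of the path started in $s$, and $\Pr_s(L)$ for the
probability that its trace lies in $L$. We put $\Pr_C:=\Pr_{\sinit}$. Let
$\Cyl(s_0\cdots s_n)$ be the set of paths that extend the finite path
$s_0\cdots s_n$. This finite path determines the gap $x_n$, and \eqref{eq:gap}
together with the Markov property gives
\begin{equation}\label{eq:markov}
  \Pr_{s_0}\bigl(L_x\mid\Cyl(s_0\cdots s_n)\bigr)=\Pr_{s_n}(L_{x_n}).
\end{equation}
We call $x$ an \emph{atom} of $C$ if $\Pr_s(L_x)>0$ for some $s\in S$.

Reachability probabilities are obtained by solving a linear system with at most
one unknown per state. We use this in the following form.

\begin{proposition}[{see \cite[Section~10.1]{BK08}}]\label{prop:reach}
In a finite Markov chain, the probability of visiting a given set $T$ of states
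is rational and computable in time polynomial in the size of the chain. It
equals $1$ if $T$ can be reached from every reachable state.
\end{proposition}

\section{The stochastic target discounted-sum problem}\label{sec:main}

The following statement contains~\cite[Theorem~2]{BGRRV}. Its notation is fixed
for the whole section.

\begin{theorem}[Stochastic \TDS{} in pseudo-polynomial time]\label{thm:main}
Let $C$ be a finite Markov chain over a finite alphabet $\Sigma\subset\Z$, and
let $\mu=\max_{d\in\Sigma}|d|$. Let $\lambda=p/q\in(0,1)$ and $t=a/b$ be
rationals in lowest terms. The number $\Pr_C(L_t)$ is rational, and it can be
computed in time polynomial in $|C|$, $b$, $\mu$ and $\log q$. In particular,
this time is polynomial in $|C|\cdot|\Sigma|\cdot bq^2\mu$.
\end{theorem}

The proof has two steps. The first restricts the atoms.

\begin{lemma}[Denominators of atoms]\label{lem:atoms}
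The reduced denominator of every rational atom of $C$ is coprime to $p$.
\end{lemma}

The second deduces that finitely many gaps suffice. Define
\[
  Q:=\{t\}\cup\{\,qk/b\mid k\in\Z,\ |k|\le b\mu\,\},
\]
and let $K$ be the (closed) set of words whose gaps for the target $t$ all lie
in $Q$.

\begin{lemma}[Reduction to safety]\label{lem:safety}
$K\subseteq L_t$ and $\Pr_C(L_t\setminus K)=0$.
\end{lemma}

We first derive the theorem, and then prove the lemmas in
Sections~\ref{sec:atoms} and~\ref{sec:safety}.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Every discounted sum has absolute value at most $\mu/(1-\lambda)\le q\mu$. So the
answer is $0$ if $|t|>q\mu$, and we may assume $|a|\le bq\mu$.

Let $D$ be the chain that runs $C$ and records the current gap until it leaves
$Q$. Its state set is $S\times(Q\cup\{\bot\})$ and its initial state is
$(\sinit,t)$. From $(s,x)$ it moves with probability $P(s,s')$ to $(s',x')$,
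where $x'=(x-\ell(s,s'))/\lambda$ if $x\neq\bot$ and this number lies in $Q$,
and $x'=\bot$ otherwise. By Lemma~\ref{lem:safety},
\[
  \Pr_C(L_t)=\Pr_C(K)=1-\Pr_D\bigl(\text{the path visits }S\times\{\bot\}\bigr).
\]
The chain $D$ has at most $2b\mu+3$ copies of each state and transition of $C$,
and it is built by arithmetic on numbers of $O(\log(bq\mu))$ bits.
Proposition~\ref{prop:reach} finishes the proof.
\end{proof}

\subsection{Atoms have denominators coprime to $p$}\label{sec:atoms}

\begin{proof}[Proof of Lemma~\ref{lem:atoms}]
By \eqref{eq:markov} with $n=1$, all $s\in S$ and $x\in\R$ satisfy
\begin{equation}\label{eq:average}
  \Pr_s(L_x)=\sum_{s'\in S}P(s,s')\,
  \Pr_{s'}\bigl(L_{(x-\ell(s,s'))/\lambda}\bigr).
\end{equation}
Let $x_0\in\Q$ and $s_0\in S$ be such that $\varepsilon:=\Pr_{s_0}(L_{x_0})>0$.
An average is at most the largest of the averaged values. We can therefore
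choose, one transition at a time, a path $s_0s_1\cdots$ whose gaps for the target
$x_0$ satisfy $\Pr_{s_n}(L_{x_n})\ge\varepsilon$ for all $n$. The languages $L_x$
are pairwise disjoint, so for each state $s$ at most $1/\varepsilon$ numbers $x$
have $\Pr_s(L_x)\ge\varepsilon$. Hence the sequence $x_0,x_1,\dots$ takes at most
$|S|/\varepsilon$ values.

Let $r$ be a prime factor of $p$. If $x_n=u/v$ in lowest terms and $r\mid v$,
then
\[
  x_{n+1}=\frac{q\,(u-d_nv)}{p\,v},
\]
and $r$ divides neither $q$ nor $u-d_nv$. So the exponent of $r$ in the reduced
denominator is strictly larger for $x_{n+1}$ than for $x_n$. If $r$ divided the
denominator of $x_0$, the numbers $x_n$ would thus be pairwise distinct, a
contradiction.
\end{proof}

\subsection{Finitely many gaps suffice}\label{sec:safety}

\begin{proof}[Proof of Lemma~\ref{lem:safety}]
If $w\in K$, then its gaps for $t$ are bounded. The right-hand side of
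\eqref{eq:gap} then tends to $0$, so $\DS(w)=t$.

A path whose trace is not in $K$ has a prefix $s_0\cdots s_{n+1}$ with
$x_n\in Q$ and $x_{n+1}\notin Q$. There are countably many such prefixes, so by
\eqref{eq:markov} it is enough to show that $x_{n+1}$ is not an atom. As
$x_n\in Q$, we have $x_n-d_n=m/b$ for an integer $m$, and $x_{n+1}=qm/(pb)$.
Suppose that $x_{n+1}$ is an atom, equal to $u/v$ in lowest terms. Then
$qvm=pbu$, and $qv$ is coprime to $p$ by Lemma~\ref{lem:atoms}. So $k:=m/p$ is an
integer and $x_{n+1}=qk/b$. An atom is the discounted sum of some word, so
$|x_{n+1}|\le q\mu$, that is, $|k|\le b\mu$. Thus $x_{n+1}\in Q$, a
contradiction.
\end{proof}

This completes the proof of Theorem~\ref{thm:main}.

\section{Further results on Markov chains}\label{sec:further}

\subsection{Targets written in binary}

When the answer is not $0$, only a small part of the chain $D$ is reachable.

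\begin{theorem}\label{thm:binary}
Under the hypotheses of Theorem~\ref{thm:main}, $\Pr_C(L_t)$ can be computed in
time polynomial in $|C|$, $\mu$, $\log b$ and $\log q$.
\end{theorem}

\begin{proof}
As before, assume $|t|\le q\mu$. Let $h:=\lceil\log_2b\rceil$ and
$N:=1+(2\mu+1)(h+|S|)$. We claim that if $\Pr_C(L_t)>0$, then at most $N$
elements of $Q$ occur in reachable states of $D$. Given the claim, the algorithm
explores $D$ from its initial state, testing membership in $Q$ arithmetically. It
returns $0$ if it meets more than $N$ elements of $Q$. Otherwise it applies
Proposition~\ref{prop:reach} to the reachable part of $D$.

To prove the claim, assume $\Pr_C(L_t)>0$. By Lemma~\ref{lem:atoms}, $p$ is
coprime to $b$, so there is a positive integer $\theta$ with
$p\theta\equiv q\pmod b$. Along any path of $D$ from the initial state, until
$\bot$ appears, the numbers $y_n:=bx_n$ are integers with $y_0=a$ and
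$py_{n+1}=q(y_n-bd_n)$. Hence
\begin{equation}\label{eq:residue}
  y_n\equiv a\theta^n\pmod b .
\end{equation}
A gap $x_{n+1}\in Q\setminus\{t\}$ has the form $qk/b$ with $|k|\le b\mu$ and
$pk=y_n-bd_n$. So the residue of $\theta^n$ modulo $b$ determines that of $k$,
which leaves at most $2\mu+1$ choices for $k$. It remains to show that the powers
of $\theta$ have at most $h+|S|$ residues modulo $b$.

The chain $D$ avoids $S\times\{\bot\}$ with positive probability. By
Proposition~\ref{prop:reach}, some reachable state cannot reach this set. Take a
path to that state and extend it by $|S|$ transitions. From each of its last
$|S|+1$ states $(s,x)$ the gaps stay in $Q$ forever, so $\Pr_s(L_x)=1$ by
\eqref{eq:gap}. Two of these states share the same $s$, and therefore the same
$x$. So $x_i=x_{i+j}$ for some $i\ge0$ and $1\le j\le|S|$. By
\eqref{eq:residue} and $\gcd(a,b)=1$, we get $b\mid\theta^i(\theta^j-1)$.

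Let $r^e$ be a prime power dividing $b$, so that $e\le h$. If $r\mid\theta$, then
$r^e\mid\theta^h$. Otherwise $r^e\mid\theta^j-1$. Hence
$\theta^{h+j}\equiv\theta^h\pmod b$, and there are at most $h+j\le h+|S|$
residues.
\end{proof}

\subparagraph*{Remark}
One cannot also replace $\mu$ by $\log\mu$ unless $\mathrm{P}=\mathrm{NP}$. This
follows from a known encoding of \textsc{Subset Sum}; compare
\cite{HK15} and \cite[Lemma~2]{Cat26}. Given integers $c_0,\dots,c_{n-1}$ and
$t$, take $\lambda=1/2$. At each step $i<n$ let a fair coin choose between the
rewards $0$ and $2^ic_i$, and let all later rewards be $0$. Then $2^n\Pr_C(L_t)$
is the number of index sets $I$ with $\sum_{i\in I}c_i=t$.

\subsection{Words with infinitely many suffix sums}

Let $L^\infty_x$ consist of the words $w\in L_x$ for which
$\{\DS(w[n..])\mid n\ge0\}$ is infinite. It is a Borel set, since each map
$w\mapsto\DS(w[n..])$ is continuous. Section~\ref{sec:main} does not need the
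following theorem, but it too has a short proof. We apply the maximum argument
of~\cite[Claim~6]{BGRRV} to $L^\infty_x$ instead of $L_x$, which makes strong
connectivity unnecessary.

\begin{theorem}[{\cite[Theorem~3]{BGRRV}}]\label{thm:null}
If $C$ is a finite Markov chain over a finite alphabet $\Sigma\subset\R$ and
$\lambda\in(0,1)$, then $\Pr_C(L^\infty_t)=0$ for all $t\in\R$.
\end{theorem}

\begin{proof}
Put $g(s,x):=\Pr_s(L^\infty_x)$. Deleting the first letter of a word does not
change whether it has infinitely many suffix sums, so \eqref{eq:average} also
holds with $L^\infty$ in place of $L$. Suppose that $g$ is not identically $0$.
By disjointness, for each $\varepsilon>0$ only finitely many pairs have
$g(s,x)\ge\varepsilon$. So $g$ has a positive maximum, and the set $M$ of pairs
attaining it is finite. By averaging, $(s,x)\in M$ and $P(s,s')>0$ imply
$(s',(x-\ell(s,s'))/\lambda)\in M$. Now fix $(s,x)\in M$. Every path from $s$
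then has only finitely many different gaps for the target $x$. If its trace lies
in $L_x$, these gaps are its suffix sums, by \eqref{eq:gap}. Hence $g(s,x)=0$, a
contradiction.
\end{proof}

\section{Conclusion}

The stochastic \TDS{} problem reduces to finite-state reachability because a
rational atom cannot have a prime factor of $p$ in its denominator. The argument
needs a positive probability to start from, and it does not decide the
deterministic \TDS{} problem. For example, take $\Sigma=\{0,1\}$, $\lambda=2/3$
and $t=3/2$. Some word has discounted sum $t$ (see~\cite[Section~4.1]{BGRRV}),
yet by Lemma~\ref{lem:atoms} every finite Markov chain over $\Sigma$ gives $L_t$
probability $0$.

\end{document}
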